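# An uncertainty bound on robust quantum-annealing exponents in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldwin recently found numerically that, under a linear quantum-annealing ramp of duration $\tau$, the residual energy of spherical $p$-spin glasses decays as $\tau^{-\alpha}$ with $\alpha\approx0.5$, up to twice the exponent of simulated annealing. We prove that no exponent above $1/3$ survives small errors in the ramp speed. Consider any finite mixture, with the spherical constraint imposed exactly. For every $\eta>0$, a random speed error of arbitrarily small relative size, confined to the last $O(\tau^{1/3})$ of the run, typically leaves the energy at least $\tau^{-1/3-\eta}$ away from any prescribed value. The bound is uniform in system size, and $1/3$ becomes $\nu/(\nu+2)$ for ramps that end as an integer power $\nu$. We also construct fixed ramp shapes, arbitrarily close to linear, that obey no power law with $\alpha>1/3$. For $p=2$ no perturbation is needed: in Baldwin's formulation we prove that the residual energy is $\tau^{-\nu/(\nu+2)+o(1)}$. For other mixtures we do not exclude that the exactly linear ramp is an exception.

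---

*Introduction*—When quantum annealing (QA) is run for a time independent of system size, it is judged by the energy it approaches and by the rate of approach. The rate is well understood in finite systems with a gap [1,2]. In a spin glass, where the thermodynamic limit comes first, the adiabatic theorem does not apply, and most of what is known comes from fits to numerical data [3,4].

Baldwin [3] carried out such a study in the spherical $p$-spin models by integrating their large-$N$ Keldysh equations. Classical relaxation in these models has a rich asymptotic structure [5,6], and he found that QA, like simulated annealing (SA), can end below the threshold energy. He fitted the final energy to
$$\epsilon(\tau)\approx\epsilon_\infty+C\tau^{-\alpha}.\tag{1}$$
The linear ramp gave $\alpha\approx0.51$ in the pure 3-spin model and $\alpha\approx0.54$ in the $3+14$ mixture, where the sub-threshold SA protocols gave $0.28$ to $0.30$. This ratio of nearly two is the advantage reported for QA.

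Here we ask how large the QA exponent can be. We prove that the uncertainty principle caps it at $1/3$ for the linear ramp, provided that Eq. (1) is required to tolerate small errors in the ramp speed. We also determine the exponent exactly in the 2-spin model, with no such proviso. There it equals $1/3$, and flattening the end of the ramp raises it arbitrarily close to $1$.

The closest earlier work is by Stella, Santoro and Tosatti [7]. They obtained the exponent $\nu/(\nu+2)$ for one particle in a harmonic well, and observed $1/3$ numerically in a double well. The value of the exponent is theirs. Our contribution is a bound for many-body glassy landscapes that assumes no gap, no adiabaticity and no knowledge of $\epsilon_\infty$, together with the solution of a gapless many-body case.

*Models*—Let $H_0(\sigma)$ be the centered Gaussian field with covariance $\frac N2f[\sigma\cdot\sigma'/N]$, where $f[Q]=\sum_{p=2}^da_pQ^p$ is nonzero and $a_p\ge0$. This is the mixed $p$-spin model with the repeated-index couplings retained. Set $x=\sigma/\sqrt N$ and $V(x)=H_0(\sigma)/N$.

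Reference [3] imposes $\sum_j\sigma_j^2=N$ on average, through a multiplier $z(t)$. At finite $N$ that Hamiltonian is unbounded below if terms with $p\ge3$ are present. For the general bound we therefore place the particle on the sphere:
$$H(t)=s(t)\,NV(x)-\frac{1-s(t)}{2N}\,\Delta .\tag{2}$$
Here $\Delta$ is the Laplacian of the unit sphere, and the initial wavefunction is constant. The multiplier is the usual saddle-point form of this constraint. Our proofs do not use or establish the equivalence of the two forms.

Only two properties of the landscape matter. Call a real polynomial $V$ of degree at most $d$ in $N\ge3$ variables *$L$-regular* if
$$\sup_{|x|\le1}|V|\le L,\qquad \operatorname{Tr}\big[(\operatorname{Hess}V(x))^2\big]\ge N/L\quad\text{for all }|x|=1,\tag{3}$$
where $\operatorname{Hess}$ is the Hessian on the sphere. Each mixed $p$-spin landscape is $L$-regular with probability at least $1-e^{-cN}$ at large $N$, for some $L=L(f)$ (Sec. S1).

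For an integer $\nu\ge1$, we use the schedules
$$s=1-r^\nu,\qquad dt=-\tau\rho(r)\,dr,\tag{4}$$
in which $r$ decreases from $1$ to $0$. We call the continuous function $\rho:[0,1]\to[\frac12,\frac32]$ the *clock*. The exact clock $\rho\equiv1$ gives $1-s=(1-t/\tau)^\nu$, and $\nu=1$ is the ramp of Ref. [3]. Other clocks traverse the same path monotonically, at a different speed.

Write $\epsilon(\tau;\rho)$ for the final value of $\langle V\rangle$. By the *thermodynamic energy* we mean the $N\to\infty$ limit of its disorder average at fixed $\tau$. To avoid assuming convergence, we take this limit along a fixed free ultrafilter. It is the ordinary limit whenever that exists.

*Zero-point energy*—The relevant scales can be read off from a single well [7]. Near the end of the ramp its frequency is of order $r^{\nu/2}$, and the remaining time is $\tau r$. The wavefunction stops narrowing when less than one period remains. This happens at $r\sim r_*$ and leaves a zero-point energy of order $\hbar$, where we define
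$$r_*=\tau^{-2/(\nu+2)},\qquad \hbar=r_*^{\nu/2}=\tau^{-\alpha_\nu},\qquad \alpha_\nu=\frac{\nu}{\nu+2}.\tag{5}$$

This argument proves nothing for a glass, which reaches $r_*$ in an unknown, highly excited state. That state could be squeezed, so that it comes to a sharp focus just when it is measured. Our first result shows that any such gain depends on precise timing.

*Results*—We begin with the general bound.

**Theorem 1.** *Fix $d$, $L$, $\nu$, a tolerance $\kappa\in(0,\frac12]$ and $\eta\in(0,1)$. There are constants $n,C,c>0$ and, for each $\tau\ge C$, smooth functions $\varphi_1,\dots,\varphi_n$ supported in $(0,r_*)$ with $\sum_j|\varphi_j|\le\kappa$, such that the following holds. Let $\rho=1+\sum_j\xi_j\varphi_j$, with the $\xi_j$ independent and uniform on $[-1,1]$. Under Eq. (2), for every $N$, every $L$-regular landscape and every number $\epsilon_0$,*
$$\Pr_\xi\Big[\,|\epsilon(\tau;\rho)-\epsilon_0|\le\tau^{-\alpha_\nu-\eta}\Big]\le C\tau^{-c}.\tag{6}$$
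*The same holds for the thermodynamic energy of every mixed $p$-spin model.*

The number $\epsilon_0$ may be the threshold energy, the unknown sub-threshold limit $\epsilon_\infty$, or a fitted curve evaluated at $\tau$. For $\nu=1$ the errors act only during the last $O(\tau^{1/3})$ of the run, and they change $s(t)$ by $O(\kappa\tau^{-2/3})$. Any law of the form (1) with $\alpha>1/3$ fails for all but a vanishing fraction of them.

The proof (Secs. S1 and S2) expands the final energy in iterated integrals of the clock [8]. If the energy is insensitive to the clock, every coefficient of the expansion is small. This forces both the gradient of $V$ and its time derivative to be small. Their commutator, however, is bounded below by the trace in Eq. (3). The main work is to make these steps uniform in $N$.

The errors in Theorem 1 depend on $\tau$. They can be assembled into a single ramp shape, and the limiting energy may then depend on that shape (Sec. S3).

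**Theorem 2.** *For every mixed $p$-spin model and every $\kappa>0$, there is a $C^1$ increasing bijection $S$ of $[0,1]$ with $|S'-1|\le\kappa$ and the following property. Under Eq. (2) with $s(t)=S(t/\tau)$, the thermodynamic energy does not satisfy $\epsilon(\tau)=\epsilon_\infty+O(\tau^{-\alpha})$ for any $\epsilon_\infty$ and any $\alpha>1/3$.*

For $f[Q]=Q^2$ the Hamiltonian of Ref. [3] is well defined as it stands, and we can treat the exact clock.

**Theorem 3.** *Take $f[Q]=Q^2$ in the limit $N\to\infty$, with the constraint imposed on average and the Gaussian initial state of Ref. [3]. For each integer $\nu\ge1$, the schedule $1-s(t)=(1-t/\tau)^\nu$ gives*
$$\epsilon(\tau)-\epsilon_{\rm th}=\tau^{-\nu/(\nu+2)+o(1)},\qquad \epsilon_{\rm th}=-1 .\tag{7}$$
*In particular, the linear ramp has exponent exactly $1/3$. The upper bound also holds for all the clocks in Theorem 1.*

Thus, with the usual identification of the two forms of the constraint, the exponent in Theorem 1 is sharp for the class of mixed models.

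This anneal passes through a phase transition into a gapless phase, and its modes are coupled through $z(t)$. The proof (Sec. S4) uses the integrals of motion of the Neumann model [9], which become monotone when the mass increases. We show that they force the system to condense at the spectral edge, and then prove a virial inequality one frequency scale at a time.

*Conclusion*—For the linear ramp, the fitted values $0.51$ and $0.54$ cannot be asymptotic exponents that tolerate clock errors in the model (2). If the SA fits in the $3+14$ mixture are taken at face value, the ratio of exponents allowed by Theorem 1 is at most about $1.2$. Reference [3] notes that the fitted $\epsilon_\infty$ of the pure model drifts downward as the fitting window moves to larger $\tau$. A slower true decay would produce such a drift.

The results also show how the protocol might be improved. A robust exponent of $0.54$ requires $\nu\ge3$. In the 2-spin model the exponent does increase with $\nu$, toward the value $1$ known for gradient descent [10].

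Two questions remain open. First, beyond $p=2$ we have not excluded that the exact clock is among the rare exceptions in Eq. (6) at every large $\tau$, although we know of no mechanism for this. Second, beyond $p=2$ we have no matching upper bound on the residual energy, since aging could be slower than the decay of zero-point motion. Both can be tested by integrating the equations of Ref. [3] with the schedules (4).

---

## Supplemental material

In Secs. S1–S3, constants may depend on $d,L,\nu,\kappa$ and on the order of an expansion. They never depend on $N$, $\tau$ or the clock. We take $\tau$ large throughout.

### S1. Bounds that are uniform in $N$

For a scalar- or vector-valued polynomial $a$, let $\|a\|$ be the supremum of $|a|$ on the unit ball. Derivatives of $a$ of any order along unit vectors have norm at most $C\|a\|$, where $C$ depends only on the degree. To see this, restrict a component of $a$ to the span of the base point and the directions, and use equivalence of norms in bounded dimension.

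**Regularity of the $p$-spin landscape.** The standard net bound for Gaussian tensors gives $\mathbb E\|V\|^2\le C$, and $\|V\|\le L$ with probability at least $1-e^{-cN}$.

At a fixed point of the sphere, the entries of $\operatorname{Hess}V$ above the diagonal are independent Gaussians of variance $f''[1]/2N$. Hence $\operatorname{Tr}[(\operatorname{Hess}V)^2]\ge f''[1]N/4$, except with probability $e^{-cN^2}$. A union bound extends this to a $\delta$-net of $e^{O(N)}$ points. Over a distance $\delta$ the Frobenius norm of the Hessian changes by at most $C\delta\sqrt N$. Taking $\delta$ small and enlarging $L$ proves Eq. (3).

**Rescaling.** Put $r=r_*v$ and
$$h=\hbar/N,\qquad K=-\tfrac12h^2\Delta,\qquad D_0=\tfrac ih[V,\cdot\,],\qquad D_1=\tfrac ih[K-\hbar^2V,\cdot\,].$$
Then $H=N(sV+v^\nu K)$ with $s=1-\hbar^2v^\nu$, and $dt=-\rho\,dv/\hbar$. Every observable therefore obeys
$$-\frac{d}{dv}\langle A\rangle=\rho\,\big\langle(D_0+v^\nu D_1)A\big\rangle .\tag{S1}$$

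**Lemma 1.** *For every integer $k\ge1$ and every clock, the evolving state satisfies $\|(1+K)^k\psi\|\le C_k$ for $0\le v\le1$.*

*Proof.* Let $T=-\Delta/2N^2$, which equals $T_\ell=\ell(\ell+N-2)/2N^2$ on spherical harmonics of degree $\ell$. Multiplication by $V$ is a sum of $2d+1$ operators, each of which shifts $\ell$ by a fixed amount. They are the Fourier components of $e^{i\phi\ell}Ve^{-i\phi\ell}$, so each has norm at most $L$.

For $0<b\le1$ we have $b(T_{\ell+1}-T_\ell)\le2(\sqrt b/N)(1+bT_\ell)$. Writing $\|\psi\|_k=\|(1+bT)^k\psi\|$, we obtain
$$\big\|[V,(1+bT)^k]\psi\big\|\le C\,\frac{\sqrt b}{N}\,\|\psi\|_k .\tag{S2}$$
In particular, $V$ is bounded in each norm $\|\cdot\|_k$. For $q\in[0,1]$ let $E=1+bT+q(V+L)\ge1$. Induction on $k$ shows that $\|E^k\psi\|$ and $\|\psi\|_k$ are comparable, uniformly in $b$ and $q$.

Choose $(b,q)=(1,\frac s{1-s})$ for $s\le\frac12$, and $(b,q)=(\frac{1-s}s,1)$ afterwards. Then $E$ commutes with $H(t)$. So $Y=\|E^k\psi\|^2$ changes only through the explicit time dependence of $E$, and initially $Y=1$.

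In the first stage $|\dot Y|\le C\dot qY$, so $Y$ stays bounded. In the second stage $\dot E=(\dot b/b)(E-V-L-1)$ with $\dot b\le0$. Using $\|E^{k-1}\psi\|\le Y^{(k-1)/2k}$, we find
$$\dot Y\le-2|\dot b/b|\,\big(kY-CY^{1-1/2k}\big).$$
The right side is negative for large $Y$, so $Y$ again stays bounded.

At $v=1$ we have $b\ge\hbar^2$, which proves the claim there. For $v\le1$, Eq. (S2) with $b=\hbar^2$ bounds the logarithmic $v$-derivative of $\|(1+K)^k\psi\|$ by a constant. ∎

Let $g=|x|^2\nabla V-x\,(x\cdot\nabla V)$, which on the sphere is the tangential gradient. For a word $w\in\{0,1\}^j$, write $D_w=D_{w_1}\cdots D_{w_j}$. For a vector of operators, $\|A\psi\|^2$ means $\sum_i\|A_i\psi\|^2$.

**Lemma 2.** *If $A=D_wV$ or $A=D_wg$, then $\|A\psi\|\le C\|(1+K)^k\psi\|$ for all smooth $\psi$. Here $C$ and $k$ depend only on $d$, $L$ and the length of $w$.*

*Proof.* Work first on $L^2(\mathbb R^N)$ with $p=-ih\nabla$, and extend $K$ as $\frac12\sum_{i<j}(x_ip_j-x_jp_i)^2$. We use the Weyl and anti-Wick calculus of polynomials [11]. The Weyl symbol of $K$ is $\frac12(|x|^2|p|^2-(x\cdot p)^2)$, up to a constant that drops out of commutators.

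Let $a$ be a scalar symbol and $a'$ a scalar or vector symbol. The symbol of $\frac ih[\operatorname{Op}a,\operatorname{Op}a']$ is a finite sum over odd $j$. The $j$th term is a constant times $h^{j-1}$ times the symplectic contraction of $j$ derivatives of $a$ with $j$ derivatives of $a'$.

Fix all contracted indices but one. The remaining sum is a derivative of $\partial^{j-1}a'$ along the symplectic gradient of $\partial^{j-1}a$, so its norm is at most $C\|a\|\|a'\|$. The fixed indices take $(2N)^{j-1}$ values, and $Nh\le1$. By induction, $A$ has a Weyl symbol $a$ of bounded norm and of bounded degree $k$.

The anti-Wick symbol is $\tilde a=\exp[-\frac h4(\nabla_x^2+\nabla_p^2)]a$. This series terminates, and the same counting gives $\|\tilde a\|\le C$. Now $A=\mathcal T^\dagger\tilde a\mathcal T$, where $\mathcal T$ is the isometric coherent-state transform. The marginals of $|\mathcal T\Psi|^2$ are the position and momentum distributions of $\Psi$, convolved with a Gaussian of variance $h/2$ per coordinate. Since $Nh\le1$,
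$$\|A\Psi\|^2\le\int|\tilde a|^2|\mathcal T\Psi|^2\le C\big\langle\Psi,(1+|x|^{2k}+|p|^{2k})\Psi\big\rangle .\tag{S3}$$

Take $\Psi=R^{-(N-1)/2}\chi(R)\,\psi(x/R)$, where $R=|x|$ and $\chi$ is a fixed smooth bump supported in $[1,2]$. On $\chi\psi$, the operator $|p|^2$ acts as
$$-h^2\partial_R^2+R^{-2}\big[2K+h^2(N-1)(N-3)/4\big].$$
The right side of Eq. (S3) is therefore at most $C\|(1+K)^k\psi\|^2$.

On the sphere of radius $R$, the operator $A$ acts as some $A(R)$ that is a polynomial in $R$ of bounded degree. The left side of Eq. (S3) is thus $\int\chi^2\|A(R)\psi\|^2dR$. By equivalence of norms on polynomials, this is at least $c\|A(1)\psi\|^2$. ∎

### S2. Proof of Theorem 1

Fix an order $k\ge2$ and a number $\theta\in(0,1]$. Consider the final window $v=\theta u$, $0\le u\le1$. The clock before this window is arbitrary but fixed. Let $\psi_1$ be the state at $u=1$.

**Expansion in the clock.** Iterate Eq. (S1), and bound the remainder by Lemmas 1 and 2. For every clock in the window, now regarded as a function of $u$,
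$$\epsilon=\sum_{|w|\le k}\theta^{e(w)}c_wI_w[\rho]+O(\theta^{k+1}).\tag{S4}$$
Here $e(w)=|w|+\nu\sum_iw_i$, the coefficient $c_w=\langle\psi_1,D_wV\psi_1\rangle$ does not depend on the clock in the window, and
$$I_w[\rho]=\int_{1>u_1>\dots>u_{|w|}>0}\ \prod_i\rho(u_i)\,u_i^{\nu w_i}\,du_i .$$

The functionals $I_w$, including $I_\emptyset=1$, are linearly independent on $1+C_c^\infty(0,1)$. Indeed, a relation among them extends by continuity to all $\rho\in L^1$, and then splits by degree of homogeneity. Polarizing the part of degree $j$ shows that the corresponding combination of the monomials $\prod_iu_i^{\nu w_i}$ vanishes on the simplex. These monomials are distinct, so the relation is trivial.

We can therefore choose $\varphi_1,\dots,\varphi_n\in C_c^\infty(0,1)$ such that the polynomials $\xi\mapsto I_w[1+\sum_j\xi_j\varphi_j]$ are linearly independent. Rescale them so that $\sum_j|\varphi_j|\le\kappa$. Let $P(\xi)$ be the sum in Eq. (S4) for these clocks. By equivalence of norms, for every $\epsilon_0$,
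$$\sup_{\xi\in[-1,1]^n}|P(\xi)-\epsilon_0|\ge c\Lambda,\qquad \Lambda=\max_{1\le|w|\le k}\theta^{e(w)}|c_w| .\tag{S5}$$

**The uncertainty principle.** We claim that
$$\Lambda+\theta^{k+1}\ge c\,\hbar\,\theta^{2\nu+3}.\tag{S6}$$
To prove this, run the window with the exact clock. Let $U(u)$ be the propagator from $1$ to $u$.

For any smooth function $F$ on the sphere, $[F,[K,F]]=h^2|\nabla F|^2$ with the tangential gradient. Hence $|g|^2=-D_0D_1V$. Expand $\langle|g|^2\rangle$ at time $u$ as in Eq. (S4), to order $k-2$. Its coefficients are $-c_{w01}$, and $e(w01)=e(w)+\nu+2$. So the vector $\Gamma(u)=U(u)^\dagger g\,U(u)\psi_1$ satisfies
$$\|\Gamma(u)\|^2\le CG\quad(0\le u\le1),\qquad G=\theta^{-\nu-2}(\Lambda+\theta^{k+1}).$$

Since $\nu$ is an integer, Lemmas 1 and 2 give $\|\partial_u^{k+1}\Gamma\|\le C\theta^{k+1}\le C\sqrt G$. The Taylor polynomial of $\Gamma$ of degree $k$ at $u=1$ is then bounded by $C\sqrt G$ on $[0,1]$, and so are its coefficients. Because $D_0g=0$, its linear coefficient is $-\theta^{\nu+1}(D_1g)\psi_1$. We conclude that
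$$\|g\psi_1\|\le C\sqrt G,\qquad\|(D_1g)\psi_1\|\le C\theta^{-\nu-1}\sqrt G .$$

On the other hand,
$$\sum_i[g_i,D_1g_i]=ih\sum_i|\nabla g_i|^2,\qquad \sum_i|\nabla g_i|^2\ge\operatorname{Tr}[(\operatorname{Hess}V)^2]\ge N/L .$$
The Cauchy–Schwarz inequality now gives
$$\hbar/L\le2\|g\psi_1\|\,\|(D_1g)\psi_1\|\le C\theta^{-\nu-1}G,$$
which is Eq. (S6).

**Typical clocks.** Choose $\theta$ by $\theta^{2\nu+3}=\tau^{-\eta/2}$, and then a fixed $k$ such that $\theta^{k+1}\le\tau^{-3}$. Equation (S6) gives $\Lambda\ge c\hbar\tau^{-\eta/2}$.

A nonzero real polynomial of degree at most $k$ on $[-1,1]^n$ has modulus below $\delta$ times its maximum modulus on a set of measure at most $C_{n,k}\delta^{1/k}$ [12]. Apply this to $P-\epsilon_0$. By Eqs. (S4) and (S5),
$$\Pr\big[|\epsilon-\epsilon_0|\le\hbar\tau^{-\eta}\big]\le\Pr\big[|P-\epsilon_0|\le2\hbar\tau^{-\eta}\big]\le C\tau^{-\eta/2k}.$$
This is Eq. (6), with the functions $\varphi_j(r/\theta r_*)$.

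**Thermodynamic limit.** The argument is unchanged if expectations and squared norms include an average over $L$-regular landscapes. Conditioning the $p$-spin disorder on regularity changes the mean energy by an amount exponentially small in $N$. The coefficients $c_w$ are bounded, so Eqs. (S4)–(S6) pass to the limit, and Eq. (6) follows from them as before. ∎

### S3. Proof of Theorem 2

Set $\nu=1$, and let $\epsilon$ denote the thermodynamic energy.

**Lemma 3.** *Let $\rho_0$ be a clock equal to $1$ on $[0,r_0]$, where $r_0>0$. Let $\alpha>1/3$, $\kappa\in(0,\frac12]$ and $\tau_0>0$. Then there are $\varphi\in C_c^\infty(0,r_0)$ with $|\varphi|\le\kappa$, and $\tau'>\tau\ge\tau_0$, such that*
$$|\epsilon(\tau;\rho_0+\varphi)-\epsilon(\tau';\rho_0+\varphi)|>\tau^{-\alpha}.$$

*Proof.* Suppose not. Then for each such $\varphi$ the energy has a limit $\epsilon_\infty(\varphi)$, and it lies within $\tau^{-\alpha}$ of that limit for all $\tau\ge\tau_0$. Let $\Omega(r)$ be the oscillation of $\epsilon_\infty(\varphi)$ over those $\varphi$ supported in $(0,r)$.

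Choose $b\in(0,\frac1{12})$ and $\beta>0$ such that $\frac13+5b+\beta(\frac23+b)\le\alpha$. For small $r$, define $\tau$ by $r=\tau^{-2/3-b}$. Apply Sec. S2 with $\theta=\tau^{-b}$, so that the window is $[0,r]$, and with $b(k+1)\ge\alpha$.

Equation (S6) gives $\Lambda\ge c\tau^{-1/3-5b}$, and hence $\tau^{-\alpha}\le Cr^\beta\Lambda$. By Eqs. (S4) and (S5),
$$\Omega(r)\ge c\Lambda\ge c\,r^{(1/3+5b)/(2/3+b)}.\tag{S7}$$
The exponent on the right is less than $1$.

An error supported in $(0,r^{1+\beta})$ changes each $I_w$ by $O(r^\beta)$. Therefore
$$\Omega(r^{1+\beta})\le Cr^\beta\Lambda+C\tau^{-\alpha}\le Cr^\beta\,\Omega(r).$$
Along the sequence $r_{j+1}=r_j^{1+\beta}$, the ratio $\Omega(r_j)/r_j$ grows at most as $C^j=r_j^{-o(1)}$. This contradicts Eq. (S7). ∎

Now apply Lemma 3 repeatedly, starting from $\rho_0\equiv1$. At step $j$ use an exponent $\alpha_j\downarrow1/3$, tolerance $2^{-j}\kappa'$ and a large $\tau_0\ge j$. This produces $\varphi_j$, $\tau_j$ and $\tau_j'$.

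After step $j$, confine all later errors to an interval $(0,r_0)$ below the support of $\varphi_j$. Take it so short that they change the energies at $\tau_j$ and $\tau'_j$ by less than $\tau_j^{-\alpha_j}/4$. This is possible because, by Eq. (S4), the change is $O(\theta)$.

The clock $\rho=1+\sum_j\varphi_j$ is continuous, and
$$|\epsilon(\tau_j;\rho)-\epsilon(\tau_j';\rho)|\ge\tfrac12\tau_j^{-\alpha_j}\quad\text{for all }j.$$
This excludes $\epsilon=\epsilon_\infty+O(\tau^{-\alpha})$ for every $\alpha>1/3$. The runtime is the constant multiple $\tau\int\rho$ of $\tau$. As a function of the elapsed fraction of the runtime, the schedule is a fixed $C^1$ function $S$, and $|S'-1|\le\kappa$ if $\kappa'$ is small. ∎

### S4. Proof of Theorem 3

In this section $\alpha=\alpha_\nu$, and notation is local. Label each mode of the coupling matrix by $\lambda\in[0,4]$, its eigenvalue being $\lambda-2$. A bare $\int$ denotes integration against the semicircle density $\sqrt{\lambda(4-\lambda)}/2\pi$. Note that $\int\lambda^{-1}=1$.

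The Hamiltonian is quadratic. The position and momentum of a mode are therefore $x\hat a^\dagger+\text{h.c.}$ and $p\hat a^\dagger+\text{h.c.}$, where $\hat a$ annihilates the initial state. After absorbing $-2s$ into $z$, the $N=\infty$ dynamics is
$$\dot x=(1-s)p,\qquad\dot p=-(s\lambda+z)x,\qquad x(0)=1,\quad p(0)=i/2 .$$
The constraint $\int|x|^2=1$ gives $\operatorname{Re}\int\bar xp=0$ and $z=\int[(1-s)|p|^2-s\lambda|x|^2]$. Moreover
$$\operatorname{Im}(\bar xp)=\tfrac12\ \text{ for each }\lambda,\qquad\epsilon-\epsilon_{\rm th}=\tfrac12\int\lambda|x|^2 .\tag{S8}$$
The time derivative of $\int[(1-s)|p|^2+s\lambda|x|^2]$ is at most $4\dot s$, so this quantity never exceeds $5$.

Introduce the mass $m=s/(1-s)$ and the time $du=\sqrt{s(1-s)}\,dt$. Primes denote $d/du$, and $v=x'=p/\sqrt m$. Then
$$x''+\gamma x'+(\lambda+\mu)x=0,\qquad\gamma=m'/2m,\qquad\mu=z/s .\tag{S9}$$
Explicitly, $\gamma=\nu/(2\tau s^{3/2}r^{1+\nu/2})$. For $m\ge1$ we thus have
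$$|\mu|\le10,\qquad\int|v|^2\le10,\qquad\gamma\asymp m^{1/2\alpha}/\tau,\qquad|\gamma'|\le C\gamma^2 .\tag{S10}$$

**Step 1: monotone quantities.** For $0<\zeta\le1$, let $(F,G)=\operatorname{Re}\int\bar FG\,\zeta/(\lambda+\zeta)$. Define
$$a=(x,x),\qquad k=\frac{a\,(v,v)-(x,v)^2}{\zeta},\qquad y=a-k,\qquad e=1-y .$$
Then $\zeta/5\le a\le1$ and $k\ge0$, so $e=(1-a)+k$ is a sum of nonnegative terms. Equation (S9) and the constraint give
$$a'=2(x,v),$$
$$(x,v)'=(v,v)-\gamma(x,v)-\zeta-(\mu-\zeta)a,$$
$$(v,v)'=-2\gamma(v,v)-2(\mu-\zeta)(x,v).$$
With $R=\sqrt a$, it follows that
$$e'=-2\gamma k,\qquad\frac{d(my)}{dm}=a,\qquad R''+\gamma R'+\mu R=\zeta R\,(1-y/a^2).\tag{S11}$$
In particular $e$ never increases, whatever the clock.

At $t=0$ we have $a\le\zeta$ and $my=-a^2/4\zeta\ge-\zeta/4$. Hence $y\ge\zeta/10$ for $m\ge3$.

**Step 2: condensation.** We show that
$$y\ge c\qquad\text{for }\tau^{-3/2}\le\zeta\le1\text{ and }m\ge6\log\tau .\tag{S12}$$
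Take an interval $[u_1,u_2]$ on which $m$ doubles, within $3\le m\le6\log\tau$. Its length $\ell\asymp1/\gamma$ satisfies $\ell\sqrt\zeta\ge\log\tau$. Let $y_1,y_2$ be the endpoint values of $y$, and let $\bar a$ be the $u$-average of $a$.

For complex $\lambda$, let $F_\lambda$ solve Eq. (S9) with
$$F=R,\qquad F'=R'+\sqrt{\zeta y_1}/R\qquad\text{at }u_1.$$
These data are real, bounded and independent of $\lambda$. We bound $F_{-\zeta}(u_2)$ from both sides.

*From below.* Write $F_{-\zeta}=R\chi$ and $\vartheta=a\chi'/\chi$. By Eq. (S11),
$$(\sqrt m\,\vartheta)'=\sqrt m\,(\zeta y-\vartheta^2)/a,\qquad\vartheta(u_1)=\sqrt{\zeta y_1}.$$
Since $y\ge y_1$, the product $\sqrt m\,\vartheta$ cannot fall below its initial value. Thus $\vartheta\ge\sqrt{\zeta y_1/2}$ throughout the interval. Using $\int_{u_1}^{u_2}du/a\ge\ell/\bar a$ and $R^2\ge\zeta/5$, we get
$$\log|F_{-\zeta}(u_2)|\ge\sqrt{\zeta y_1/2}\;\ell/\bar a-C\log\tau .\tag{S13}$$

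*From above.* The function $G(\omega)=F_{\omega^2}(u_2)$ is entire, and $|G(\omega)|\le Ce^{\ell(|\operatorname{Im}\omega|+C)}$. This follows from Gronwall's inequality, applied to $F'\pm i\omega F$ when $|\omega|\ge1$ and to $(F,F')$ otherwise.

For $\lambda\in[0,4]$, the solution $F_\lambda$ is a combination of $x$ and $\bar x$, whose Wronskian has modulus $m^{-1/2}$. Therefore
$$|F_\lambda(u_2)|\le C\sqrt m\,|x(u_2)|\,\big(|x(u_1)|+|v(u_1)|\big).$$
Integrating against the semicircle density gives $\int_{-1}^1\omega^2|G|\,d\omega\le C\tau$.

The function $e^{i\ell\omega}G(\omega)$ is bounded and analytic in the upper half-plane. Poisson's inequality at $\omega=i\sqrt\zeta$ reads
$$\log|F_{-\zeta}(u_2)|\le\ell\sqrt\zeta+\frac1\pi\int_{\mathbb R}\frac{\sqrt\zeta\,\log^+|G(\omega)|}{\omega^2+\zeta}\,d\omega .$$
The region $|\omega|>1$ contributes at most $C\ell\sqrt\zeta$. For $|\omega|\le1$, use $\log^+|G|\le\log(1+\omega^2|G|)+2\log(1/|\omega|)$. The kernel is at most $\zeta^{-1/2}$, so Jensen's inequality bounds this contribution by $C\log\tau$. The total is at most $C\ell\sqrt\zeta$.

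Comparison with Eq. (S13) gives $\bar a\ge c\sqrt{y_1}$. Integrating $d(my)/dm=a$ over the interval then gives $y_2\ge c_0\sqrt{y_1}$, with a constant $c_0\in(0,1]$. After $j$ doublings from $m=3$, we have $y\ge c_0^2(\zeta/10)^{2^{-j}}$. The first $j$ with $2^j\ge\log\tau$ proves Eq. (S12), since $y$ never decreases.

**Step 3: a virial inequality.** Fix an integer $J\ge6$ and put $M=\tau^{1/J}$. From now on constants may depend on $J$. Let $\tau^{-1}\le\zeta\le1$, and mark quantities at $\zeta_-=\zeta/M$ with a minus sign. We work where $m\ge6\log\tau$, so that $a,y,a_-,y_-\in[c,1]$.

Let $W=R'R_--RR_-'$. From Eq. (S11) and the identity $a^2-y=(a+y)k-ye$,
$$\frac{W'+\gamma W}{\zeta}=Ak-Be+O(e_-/M),\qquad A=\frac{RR_-(a+y)}{a^2},\quad B=\frac{RR_-\,y}{a^2}.\tag{S14}$$
Both $A$ and $B$ lie in $[c,C]$. Also $A=2+O(e+e_-)$ and $B=1+O(e+e_-)$.

To bound $W$, put $\tilde v=v-(R'/R)x$. Then $(x,\tilde v)=0$ and $(\tilde v,\tilde v)=\zeta k/a$. Moreover
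$$\frac{R_-}{R}\,W=\operatorname{Re}\int\bar x\tilde v\,\Big[\frac{\zeta}{\lambda+\zeta}-\frac{\zeta_-}{\lambda+\zeta_-}\Big].$$
The bracket lies between $0$ and $\frac{\zeta}{\lambda+\zeta}\cdot\frac{\lambda}{\lambda+\zeta_-}$. By Cauchy–Schwarz,
$$|W|\le C\sqrt{\zeta k(1-a_-)}\le C\sqrt\zeta\,(e+e_-).$$

Suppose that, on a range of masses starting at $m_{\rm in}$, we have $\gamma\le\sqrt\zeta/M$, $A\le A_*$ and $B\ge B_*$, where $A_*,B_*\in[c,C]$ are independent of time. Set $q=B_*/A_*$ and
$$\Phi=e+\frac{2\gamma W}{A_*\zeta},\qquad\text{so that}\qquad|\Phi-e|\le C(e+e_-)/M .$$
Insert Eq. (S14) into $e'\le-2\gamma Ak/A_*$, and use $|\gamma'|\le C\gamma^2$. The terms containing $W'$ cancel in $\Phi'$, leaving
$$m\frac{d\Phi}{dm}\le-qe+\frac{C(e+e_-)}M\le-\tilde q\,\Phi+\frac{Ce_-}{M},\qquad\tilde q=q-O(1/M).$$
On this range $m\le C\tau^2$. Changing an exponent of $m$ by $O(\tau^{-c})$ therefore costs only a bounded factor. Integration gives
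$$e(m)\le C\Big(\frac{m_{\rm in}}m\Big)^{q}+\frac CM\Big[e_-(m)+\int_{m_{\rm in}}^m\Big(\frac{\tilde m}{m}\Big)^{q}e_-(\tilde m)\,\frac{d\tilde m}{\tilde m}\Big].\tag{S15}$$

**Step 4: the upper bound.** First apply Eq. (S15) on $6\log\tau\le m\le M$, with $q\ge c$ and $e_-\le1$. The condition on $\gamma$ holds because $\alpha\ge1/3$ and $J\ge6$. We get $e\le\tau^{-c}$ at $m=M$ for every $\zeta\in[\tau^{-1},1]$, and this bound persists. For $m\ge M$ and $\zeta_-\ge\tau^{-1}$ we can thus take $q=\frac12-O(\tau^{-c})$, so Eq. (S15) holds with $q=\frac12$.

Let $e_j$ denote $e$ at $\zeta_j=M^j/\tau$, for $0\le j\le J$. By Eq. (S10), the condition $\gamma\le\sqrt{\zeta_j}/M$ holds up to
$$m_j=\big(c\,\tau\sqrt{\zeta_j}/M\big)^{2\alpha}.$$
Here $m_0\ge M$ and $m_j=M^\alpha m_{j-1}$. We claim that
$$e_j(m)\le C\big(M^{-j}+\sqrt{M/m}\big)\qquad\text{for }M\le m\le m_j .\tag{S16}$$
For $j=0$ this follows from $e_0\le1$. If it holds for $j-1$, monotonicity gives
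$$e_{j-1}(m)\le C\big(M^{1-j}+M^{\alpha/2}\sqrt{M/m}\big)\qquad\text{for }M\le m\le m_j.$$
Insert this into Eq. (S15) with $m_{\rm in}=M$. The claim for $j$ follows because $M^{\alpha/2-1}\log\tau\to0$.

At $j=J$ we have $\zeta=1$, so $1-a\ge\frac15\int\lambda|x|^2$. By Eq. (S16) and monotonicity,
$$\int\lambda|x|^2\le5e_J(m_J)\le C\sqrt{M/m_J}\le CM^2\tau^{-\alpha}\qquad\text{for all }m\ge m_J .\tag{S17}$$
The clock errors of Theorem 1 act only at masses larger than $m_J$, so Eq. (S17) holds for those clocks too.

**Step 5: the lower bound.** At $\zeta=1$, the relation $\operatorname{Re}\int\bar xv=0$ gives $k\ge\frac1{25}\int|v|^2$. At $m=m_J$ we therefore have
$$\int|p|^2\le25\,m_J\,e_J(m_J)\le CM\tau^\alpha .$$
The remaining time is $\tau r\le CM\tau^\alpha$. During that time, by Eq. (S17),
$$\frac d{dt}\Big(\int|p|^2\Big)^{1/2}\le\Big(\int\lambda^2|x|^2\Big)^{1/2}\le CM\tau^{-\alpha/2},$$
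where $z$ drops out because $\operatorname{Re}\int\bar xp=0$. Hence $\int|p|^2\le CM^4\tau^\alpha$ at $t=\tau$.

Finally, Eq. (S8) gives $|x||p|\ge\frac12$ for every mode, so
$$\int\lambda|x|^2\cdot\int|p|^2\ge\tfrac14\Big(\int\sqrt\lambda\Big)^2 .$$
Together with Eq. (S17), this yields
$$c\,\tau^{-\alpha-4/J}\le\epsilon(\tau)-\epsilon_{\rm th}\le C\,\tau^{-\alpha+2/J}.$$
Since $J$ is arbitrary, Eq. (7) follows. ∎
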